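\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}_0}
\newcommand{\pint}[2]{\langle #1,#2\rangle}
\newcommand{\mun}{\mu^{(n)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the large graph limit for SIR dynamics\\ with vaccination on a Configuration Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferreyra, Jonckheere and Pinasco proved that the degree measures of a SIR epidemic with vaccination on a configuration model converge to the unique solution of an infinite system of equations. We give a short and elementary proof of this theorem. In a suitable norm the system satisfies a one-sided Lipschitz inequality, and one application of Gronwall's lemma then gives existence, uniqueness and convergence on bounded time intervals.

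The proof needs weaker hypotheses than the original one. The initial measures must converge together with their first moments, and the susceptible half-edges must have positive density. In addition, either the limiting susceptible degrees have a finite second moment, or the infected--susceptible edges have positive initial density. The vaccination rate is a bounded measurable function of time multiplied by an arbitrary nonnegative function of the degree.

\medskip
\noindent\textbf{Keywords} SIR-V $\cdot$ configuration model $\cdot$ fluid limit $\cdot$ one-sided Lipschitz condition
\end{abstract}

\section{Introduction}

When every individual can meet every other one, an epidemic is described by a few counts, and its deterministic limit follows from the theorem of Kurtz \cite{Kurtz}. On a sparse contact network one has to keep track of the degrees. There are then infinitely many counts, and both the rates and the sizes of the jumps are unbounded. For the SIR epidemic on a configuration model, Volz \cite{Volz} proposed a closed system of equations, which Miller \cite{Miller} simplified. Decreusefond, Dhersin, Moyal and Tran \cite{DDMT} justified it by proving a limit theorem for measure-valued processes, under a fifth moment condition.

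Ferreyra, Jonckheere and Pinasco \cite{FJP} added a vaccination campaign that runs during the outbreak, at a rate depending on time and on the degree. Their main theorem \cite[Theorem 1]{FJP}, on which their study of optimal vaccination rests, says that four degree measures converge to the unique solution of a deterministic system. Their proof, the only one we know, follows \cite{DDMT}. It writes the process in terms of Poisson point measures and proves tightness with the criteria of Roelly and Aldous--Rebolledo. It identifies the limit up to a stopping time, estimating multiple edges on the way, and then removes the stopping time. Uniqueness comes from a Gronwall argument for the moments, followed by a uniqueness theorem for a transport equation.

\bigskip

Other proofs are known when there is no vaccination during the outbreak. Bounded degrees are treated in \cite{BR,BP}. Janson, Luczak and Windridge \cite{JLW} use a random time change, and need only uniform integrability of the susceptible degrees. Their results are uniform on $[0,\infty)$ and cover outbreaks started by few individuals, two questions that we do not address. Jacobsen, Burch, Tien and Rempa{\l}a \cite{JBTR} apply Kurtz's method to node and edge counts, under a second moment condition. Cocomello and Ramanan \cite{CR} combine a general limit theorem on locally convergent graphs with a conditional independence property on the limiting tree. The limit theorems of \cite{CR,JBTR,JLW} concern numbers of nodes or edges. They do not give the four measures of \cite{FJP}, nor the well-posedness of the system that these measures solve.

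\bigskip

In this work we show that Kurtz's argument, a martingale bound followed by Gronwall's lemma, applies directly to the four measures. Their drift is not Lipschitz, since nodes of large degree change state quickly and affect many neighbors when they do. However, such a node can leave the susceptible class only once. If two populations differ in their number of susceptibles of degree $k$, this difference disappears at the same rate at which it creates differences elsewhere. We choose a norm in which the first effect pays for the second.

The general techniques behind this argument are known. Weighted $\ell^1$ estimates in which loss terms compensate gain terms are classical for coagulation equations \cite{BC}, and Lauren\c{c}ot and Mischler \cite{LM} proved uniqueness for the Becker--D\"oring equations by working with tail sums. One-sided Lipschitz conditions are used for finite-dimensional fluid limits by Gast and Gaujal \cite{GG}. The closest general result is the law of large numbers of Barbour and Luczak \cite{BL}, proved in a weighted $\ell^1$ norm. It requires jumps of bounded size, and a drift whose unbounded part is a constant matrix. Neither condition holds here.

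\subsection{Organization of the paper and main contributions}

In Section \S\ref{sec:model} we recall the model. In Section \S\ref{sec:results} we state the limit theorem, Theorem \ref{th:main}, and the two propositions from which it follows. The first says that any two approximate solutions of the limit system are close in the norm
\begin{equation}\label{eq:norm}
\|z\|=2\sum_{k\ge0}(1+k)\,|z^S(k)|+\sum_{X\in\{I,R,V\}}\ \sum_{i\ge0}\Big|\sum_{j\ge i}z^X(j)\Big| .
\end{equation}
The second says that every exact solution is an approximate solution, and that the epidemic process is one with high probability.

The main contribution is the inequality behind the first proposition, Lemma \ref{lem:osl}. It replaces the tightness argument, the moment equations and the transport equation. No stopping time, time change, local limit or reduction to Volz's equations takes their place: the outside tools are the inequalities of Doob and Gronwall. The fifth moments of \cite{FJP} are replaced by the weaker hypotheses (H1)--(H2) below, and the condition on how the vaccination rate grows with the degree is dropped.

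Section \S\ref{sec:conclusion} is a short conclusion, and Section \S\ref{sec:proofs} contains the proofs.

\section{Model setting and notation}\label{sec:model}

\paragraph{Configuration Model graph.}
There are $n$ nodes, each with a prescribed number of half-edges. A uniform pairing of all the half-edges gives the edges. Loops and multiple edges are allowed; see Remark \ref{rem:ext} for simple graphs.

\paragraph{Epidemic dynamics and vaccination.}
Fix $r,\gamma,\nu,T>0$, a measurable control $\pi:[0,T]\to[0,\nu]$ and any function $\xi:\N\to[0,\infty)$. Each node is in one of the compartments $S$, $I$, $R$, $V$ (susceptible, infected, recovered, vaccinated). Each edge from an infected node to a susceptible one transmits the disease at rate $r$. Infected nodes recover at rate $\gamma$, and a susceptible node of degree $k$ is vaccinated at rate $\pi_t\xi(k)$.

Call a half-edge \emph{open} if its node is not susceptible and the node at the other end is. The \emph{index} of a node is its degree if it is susceptible, and its number of open half-edges otherwise. The index of a node never increases. Let $n\mu^{(n),X}_t(k)$ be the number of nodes in compartment $X$ with index $k$ at time $t$, and let $\mun_t$ be the quadruple formed by these four measures. Our superscripts $I,R,V$ are written $IS,RS,VS$ in \cite{FJP}.

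We write $\pint{m}{f}=\sum_k f(k)m(k)$ and $\chi(k)=k$, and we agree that $0/0=0$. A \emph{state} is a quadruple $\rho=(\rho^S,\rho^I,\rho^R,\rho^V)$ of finite measures on $\N$ whose first moments $N^X=\pint{\rho^X}{\chi}$ satisfy $N^I+N^R+N^V\le N^S<\infty$. To a state and a time $t$ we attach the probabilities
\[
p^X=N^X/N^S\quad(X=I,R,V),\qquad p^S=1-p^I-p^R-p^V,
\]
and the rates of infection and vaccination in degree $k$,
\[
a_k=rkp^I\rho^S(k),\qquad b_k=\pi_t\,\xi(k)\rho^S(k).
\]
Under a time integral, such quantities are evaluated along the path being considered.

\paragraph{SIR-V dynamics on a Configuration Model.}
As in \cite{DDMT,FJP}, edges are revealed only when they are needed. Given the history of the compartments and indices, the open and susceptible half-edges are paired uniformly, subject to no two open half-edges being paired together. Thus $\mun$ is the following Markov chain. In state $\rho$, take an urn with $nN^S$ balls, one for each open half-edge and the others \emph{blank}.
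\begin{itemize}
\item Each infected node moves to $R$ at rate $\gamma$ and keeps its index.
\item At rate $nb_k$, a susceptible node of degree $k$ moves to $V$, and $k$ balls are drawn.
\item At rate $na_k$, a susceptible node of degree $k$ moves to $I$. A \emph{transmitting} ball, uniform among the balls of the infected nodes, is removed. Then $k-1$ balls are drawn.
\end{itemize}
We call the last two events \emph{departures}. Draws are uniform and without replacement. Each non-blank ball that leaves the urn lowers the index of its node by one. The new index of the departing node is the number of blank balls drawn, minus twice its number of loops.

\paragraph{Scaling limits.}
The initial states $\mun_0$ are deterministic, and we assume:
\begin{enumerate}
\item[(H1)] The four measures of $\mun_0$ converge weakly, and with their first moments, to those of a state $\mu_0$ with $\pint{\mu_0^S}{\chi}>0$.
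\item[(H2)] Either $\pint{\mu_0^S}{\chi^2}<\infty$ or $\pint{\mu_0^I}{\chi}>0$.
\end{enumerate}

\section{Results}\label{sec:results}

\subsection{Large graph limit}

Let $\alpha_t=\exp(-\int_0^t rp^I ds)$ and $\theta_t=\exp(-\int_0^t\pi_s\,ds)$. Put $h=\sum_k((k-1)a_k+kb_k)$ and $Df(j)=j(f(j-1)-f(j))$, with $Df(0)=0$. Once its multinomial sums are carried out, the system of \cite[Theorem 1]{FJP} reads
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\pint{\mu^S_t}{f}&=\sum_k\mu_0^S(k)\,\alpha_t^k\,\theta_t^{\xi(k)}f(k),\\
\pint{\mu^I_t}{f}&=\pint{\mu^I_0}{f}+\int_0^t\Big[\sum_{k\ge1}a_k\pint{\Bin(k-1,p^S)}{f}-\gamma\pint{\mu^I_s}{f}\\
&\hspace{4.2cm}+\Big(\sum_k a_k+hp^I\Big)\frac{\pint{\mu^I_s}{Df}}{N^I}\Big]ds,\\
\pint{\mu^R_t}{f}&=\pint{\mu^R_0}{f}+\int_0^t\Big[\gamma\pint{\mu^I_s}{f}+hp^R\,\frac{\pint{\mu^R_s}{Df}}{N^R}\Big]ds,\\
\pint{\mu^V_t}{f}&=\pint{\mu^V_0}{f}+\int_0^t\Big[\sum_k b_k\pint{\Bin(k,p^S)}{f}+hp^V\,\frac{\pint{\mu^V_s}{Df}}{N^V}\Big]ds,
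\end{aligned}
\right.
\end{equation}
where $\Bin(m,p)$ is the binomial law. A \emph{solution} is a measurable path of states that satisfies \eqref{eq:system} for all bounded $f$ and all $t\le T$.

\begin{theorem}\label{th:main}
Assume \textup{(H1)} and \textup{(H2)}. Then
\begin{enumerate}
\item[(i)] the system \eqref{eq:system} has exactly one solution $\mu$;
\item[(ii)] $\sup_{t\le T}\|\mun_t-\mu_t\|\to0$ in probability, uniformly over the controls $\pi:[0,T]\to[0,\nu]$. In particular, $\mun$ converges in distribution to $\mu$ in the Skorokhod space, the measures being given the weak topology.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{FJP}, the hypotheses beyond weak convergence are listed at the start of the proof. They are uniformly bounded fifth moments, $\pint{\mu_0^I}{\chi}>0$, and a summability condition on $\xi$. The first two imply (H1) and both alternatives of (H2). Weak convergence alone would not be enough. On a star with an infected center and $\pi=0$, the susceptible fraction at time $T$ tends to the random number $e^{-r\min(T,\zeta)}$, where $\zeta$ is the recovery time of the center.
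\end{remark}

\begin{remark}\label{rem:ext}
Since $T$ is arbitrary, a bounded control on $[0,\infty)$ gives a unique global solution and convergence in the Skorokhod space over $[0,\infty)$. If the initial states are random and the convergence in (H1) holds in probability, the convergence in (ii) follows by conditioning on them along almost surely convergent subsequences. It also survives conditioning on events of probability bounded away from zero. This covers simple graphs when the degrees have bounded second moments \cite{Janson}.
\end{remark}

\subsection{Stability of the system}

For a quadruple $z$ of signed measures with finite first absolute moments, we use the coordinates
\[
z[S,k]=2(1+k)z^S(k),\qquad z[X,i]=\sum_{j\ge i}z^X(j)\quad(X=I,R,V).
\]
For $K\le\infty$, let $E_K$ be the set of pairs $x=(X,i)$ with $X\in\{S,I,R,V\}$, $i\in\N$ and $i\le K$. The norm \eqref{eq:norm} is $\|z\|=\sum_{x\in E_\infty}|z[x]|$. In these coordinates the states form a closed subset of $\ell^1(E_\infty)$, and
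\begin{equation}\label{eq:dom}
\sum_X|\pint{z^X}{\chi}|\le\|z\|,\qquad \sum_X\sum_k|z^X(k)|\le2\|z\| .
\end{equation}

Let $\beta_{m,i}(p)$ be the mass that $\Bin(m,p)$ gives to $[i,\infty)$. It is nondecreasing in $p$, and $\sum_{i\ge0}\beta_{m,i}(p)=1+mp$. For a state $\rho$ and $K\le\infty$, define the drift $F^K=F^K_t(\rho)$ on $E_K$ by
\begin{equation}\label{eq:drift}
\begin{aligned}
F^K[S,k]&=-2(1+k)(a_k+b_k),\\
F^K[I,i]&=\sum_{1\le k\le K}a_k\beta_{k-1,i}(p^S)-(r+c)\,i\rho^I(i)-\gamma\rho[I,i],\\
F^K[R,i]&=-c\,i\rho^R(i)+\gamma\rho[I,i],\\
F^K[V,i]&=\sum_{k\le K}b_k\beta_{k,i}(p^S)-c\,i\rho^V(i),
\qquad\text{where } c=\frac1{N^S}\sum_{k\le K}\big((k-1)a_k+kb_k\big).
\end{aligned}
\end{equation}
Since $N^I+N^R+N^V=(1-p^S)N^S$, the effect of the truncation is bounded by
\begin{equation}\label{eq:trunc}
\sum_{x\in E_K}\big|F^\infty[x]-F^K[x]\big|\le\sum_{k>K}(1+k)(a_k+b_k).
\end{equation}

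The system \eqref{eq:system} is equivalent to
\begin{equation}\label{eq:ode}
\mu_t[x]=\mu_0[x]+\int_0^tF^\infty_s(\mu_s)[x]\,ds,\qquad x\in E_\infty .
\end{equation}
Indeed, the equations for $x=(S,k)$ are linear in $\mu^S(k)$ once $p^I$ is given, and the first line of \eqref{eq:system} is their solution. They imply
\begin{equation}\label{eq:flux}
\int_0^T(a_k+b_k)\,ds\le\mu_0^S(k),
\end{equation}
so all the sums and integrals in \eqref{eq:system} and \eqref{eq:ode} converge absolutely. In the other three lines the denominators $N^I,N^R,N^V$ cancel, because $\sum_ka_k=rN^I$ and $p^X=N^X/N^S$. Taking $f=\mathbf 1_{[i,\infty)}$ then gives \eqref{eq:ode}. Linearity and dominated convergence lead back to all bounded $f$.

Large indices are controlled by
\[
\tau_K(\rho)=\sum_X\sum_{k>K}(1+k)\rho^X(k),\qquad \eta_K=\sup_n\tau_K(\mun_0).
\]
By (H1), $\tau_K(\mu_0)\le\eta_K$, and $\eta_K\to0$ as $K\to\infty$.

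\begin{definition}
Let $K<\infty$ and $\eps\ge0$. A measurable path of states $(\rho_t)_{t\le T}$ is a \emph{$(K,\eps)$-solution} if, for all $t\le T$, we have $\tau_K(\rho_t)\le\eta_K$ and
\begin{equation}\label{eq:approx}
\rho_t[x]=\mu_0[x]+\int_0^tF^K_s(\rho_s)[x]\,ds+B_t[x]+w_t[x],\qquad x\in E_K .
\end{equation}
Here $|w_t[x]|\le\eps$. The functions $B[x]$ start from $0$, are piecewise absolutely continuous, and have total variations that add up to at most $\eta_K$. Moreover $B[S,k]\equiv0$.
\end{definition}

The term $B$ will carry the departures of degree larger than $K$, and $w$ the random fluctuations. From now on $C$ denotes positive constants that depend only on $r,\gamma,\nu,\xi,T$ and the sequence of initial states. Constants with a subscript $K$ may also depend on $K$. None of them depends on $n$, $\eps$ or $\pi$.

\begin{proposition}\label{prop:stab}
Assume \textup{(H1)} and \textup{(H2)}. For every $K\ge C$ there is $\eps_K>0$ such that any two $(K,\eps)$-solutions $\rho,\tilde\rho$ with $\eps\le\eps_K$ satisfy
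\[
\sup_{t\le T}\|\rho_t-\tilde\rho_t\|\le C\eta_K+C_K\,\eps .
\]
\end{proposition}

\begin{proposition}\label{prop:approx}
Assume \textup{(H1)}, and fix $K<\infty$.
\begin{enumerate}
\item[(a)] Every solution of \eqref{eq:system} is a $(K,0)$-solution.
\item[(b)] For every $\eps>0$, the probability that $\mun$ is a $(K,\eps)$-solution tends to $1$, uniformly in $\pi$.
\end{enumerate}
\end{proposition}

The constant in front of $\eta_K$ does not depend on $K$. This is what allows us to let first $n$, and then $K$, tend to infinity.

\section{Conclusion}\label{sec:conclusion}

Under (H1) and (H2), the three assertions of the large graph limit come from one stability estimate. Comparing two realizations of the epidemic gives existence. Comparing two solutions gives uniqueness, and comparing a realization with the solution gives convergence. The control enters only through its upper bound, so on a fixed time interval the approximation is uniform over all the strategies $\pi\le\nu$ among which \cite{FJP} optimizes. The argument says nothing about time horizons that grow with $n$.

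\section{Proofs}\label{sec:proofs}

We will use twice the following inequality, valid for $0\le A'\le U'$ and $U>0$:
\begin{equation}\label{eq:ratio}
\Big|\frac{A'}{U'}-\frac AU\Big|=\frac1U\Big|(A'-A)-\frac{A'}{U'}(U'-U)\Big|\le\frac{|A'-A|+|U'-U|}{U}.
\end{equation}
We write $q_k=rkp^I+\pi_t\xi(k)$, so that $a_k+b_k=q_k\rho^S(k)$. For a fixed $K<\infty$ we put
\[
\ell=\frac1{N^S}\sum_{k\le K}(1+k)\big(rk\rho^S(k)+b_k\big).
\]
Note that $c\le\ell$, and also $c\le\max_{k\le K}q_k\le C_K$.

\subsection{A one-sided Lipschitz inequality}

A tilde marks the quantities attached to a second state $\tilde\rho$, and $\Delta$ denotes the value at $\rho$ minus the value at $\tilde\rho$. The numbers $\sigma_x$ below should be thought of as the signs of the $z[x]$.

\begin{lemma}\label{lem:osl}
Let $\rho,\tilde\rho$ be states with $\tau_K(\rho),\tau_K(\tilde\rho)\le\eta_K$ and $\tilde N^S>0$, and let $z=\rho-\tilde\rho$. Suppose that $\sigma_x\in[-1,1]$ and $\sigma_xz[x]\ge|z[x]|-\eps$ for $x\in E_K$. Then
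\[
\sum_{x\in E_K}\sigma_x\,\Delta F^K[x]\le(6\tilde\ell+2\gamma)\|z\|+2(r+\tilde\ell)\eta_K+C_K\eps .
\]
\end{lemma}

\begin{proof}
All sums over $k$ and $i$ stop at $K$. By \eqref{eq:ratio} and \eqref{eq:dom}, both $|\Delta p^I|$ and $|\Delta p^S|$ are at most $\|z\|/\tilde N^S$. We split the terms of \eqref{eq:drift} into four groups. The quantity
\[
J=\sum_k(1+k)\big(|\Delta a_k|+|\Delta b_k|\big)
\]
appears in the first three bounds and cancels in their sum.

\smallskip
\emph{Departures from $S$.} Put $g_k=rk\tilde\rho^S(k)\Delta p^I$, so that $\sum_k(1+k)|g_k|\le\tilde\ell\|z\|$. We have $\Delta a_k=rkp^Iz^S(k)+g_k$ and $\Delta b_k=\pi_t\xi(k)z^S(k)$. Hence
\[
\Delta F^K[S,k]=-q_kz[S,k]-2(1+k)g_k,\qquad q_k|z^S(k)|\ge|\Delta a_k|+|\Delta b_k|-|g_k| .
\]
The coordinates $(S,k)$ therefore contribute at most
\begin{equation}\label{eq:g1}
-2J+4\tilde\ell\|z\|+C_K\eps .
\end{equation}

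\emph{Arrivals in $I$ and $V$.} As $\beta_{m,i}$ is nondecreasing in $p$, we have $\sum_i|\Delta\beta_{m,i}(p^S)|\le m|\Delta p^S|$. Also $\sum_i\beta_{m,i}\le1+m$. So the terms containing $\beta$ contribute at most
\begin{equation}\label{eq:g2}
J+|\Delta p^S|\sum_kk(\tilde a_k+\tilde b_k)\le J+\tilde\ell\|z\| .
\end{equation}

\emph{Decrease of indices.} For $X\ne S$, write $\Delta\big(c\,i\rho^X(i)\big)=(\Delta c)\,i\rho^X(i)+\tilde c\,iz^X(i)$. Summed over $X$ and $i$, the first parts contribute at most
\begin{equation}\label{eq:g3}
|\Delta c|\,N^S\le|\Delta(cN^S)|+\tilde c\,|\Delta N^S|\le J+\tilde\ell\|z\| .
\end{equation}
What is left is $-iz^X(i)$, with coefficient $r+\tilde c$ for $X=I$ and $\tilde c$ for $X=R,V$. Since $z^X(i)=z[X,i]-z[X,i+1]$, summation by parts gives
\[
-\sum_i\sigma_{X,i}\,iz^X(i)\le\sum_i i\big(|z[X,i+1]|-|z[X,i]|+\eps\big)\le K|z[X,K+1]|+K^2\eps .
\]
Moreover $\sum_{X\ne S}K|z[X,K+1]|\le2\eta_K$. These terms thus contribute at most
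\begin{equation}\label{eq:g4}
2(r+\tilde\ell)\eta_K+C_K\eps .
\end{equation}

\emph{Recoveries.} The terms containing $\gamma$ contribute at most $2\gamma\|z\|$. Adding this to \eqref{eq:g1}--\eqref{eq:g4} proves the lemma.
\end{proof}

\subsection{Comparison of approximate solutions}

We first check that the coefficient $\ell$ has a bounded integral. This is the only place where (H2) is used.

\begin{lemma}\label{lem:ell}
Assume \textup{(H1)} and \textup{(H2)}. For every $K\ge C$ there is $\eps_K>0$ such that every $(K,\eps)$-solution with $\eps\le\eps_K$ satisfies $N^S\ge1/C$ on $[0,T]$ and $\int_0^T\ell\,ds\le C$.
\end{lemma}

\begin{proof}
Suppose that $F^K_s(\rho_s)[x]\ge-\lambda_s\rho_s[x]$ for some $x\in E_K$ and some integrable $\lambda\ge0$. Put $\kappa=\eta_K+\eps$. By \eqref{eq:approx}, the function $y_t=\mu_0[x]+\kappa+\int_0^tF^K[x]\,ds$ lies between $\rho_t[x]$ and $\rho_t[x]+2\kappa$. Hence $\dot y\ge-\lambda y$, and
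\begin{equation}\label{eq:lower}
\rho_t[x]\ge\mu_0[x]\exp\Big(-\int_0^T\lambda_s\,ds\Big)-2(\eta_K+\eps).
\end{equation}
Fix $k_0\ge1$ with $\mu_0^S(k_0)>0$, and take $x=(S,k_0)$ and $\lambda=rk_0+\nu\xi(k_0)$. This gives $N^S\ge1/C$ for $K$ large and $\eps$ small.

Next, \eqref{eq:approx} for $x=(S,k)$ gives
\begin{equation}\label{eq:upper}
(1+k)\Big(\rho^S_t(k)+\int_0^t(a_k+b_k)\,ds\Big)\le(1+k)\mu_0^S(k)+\eps,\qquad k\le K.
\end{equation}
For $\eps\le(1+K)^{-2}$ it follows that
\begin{equation}\label{eq:total}
\int_0^T\sum_{k\le K}(1+k)(a_k+b_k)\,ds\le C,\qquad\text{and so}\qquad\int_0^Tc\,ds\le C .
\end{equation}
This takes care of the terms $b_k$ in $\ell$. If $\pint{\mu_0^S}{\chi^2}<\infty$, then \eqref{eq:upper} also gives $\sum_{k\le K}k(1+k)\rho^S_t(k)\le C$, and we are done.

Otherwise $\mu_0[I,1]>0$ by (H2). Apply \eqref{eq:lower} with $x=(I,1)$ and $\lambda=r+\gamma+c$. For $K$ large and $\eps$ small we get $N^I\ge\rho_t[I,1]\ge1/C$. Then $rk\rho^S(k)/N^S=a_k/N^I\le Ca_k$, and \eqref{eq:total} bounds the remaining terms of $\ell$.
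\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Let $z=\rho-\tilde\rho$. For $x\in E_K$ put
\[
u_t[x]=\int_0^t\Delta F^K[x]\,ds+B_t[x]-\tilde B_t[x],\qquad \sigma_x(t)=\sgn u_t[x].
\]
By \eqref{eq:approx} we have $|z_t[x]-u_t[x]|\le2\eps$, and so $\sigma_x(t)z_t[x]\ge|z_t[x]|-4\eps$. The chain rule for $|u[x]|$, applied between the jumps, gives
\[
\sum_{x\in E_K}|u_t[x]|\le\int_0^t\sum_{x\in E_K}\sigma_x\,\Delta F^K[x]\,ds+2\eta_K .
\]
The coordinates outside $E_K$ contribute at most $2\tau_K(\rho_t)+2\tau_K(\tilde\rho_t)\le4\eta_K$ to $\|z_t\|$. So $\|z_t\|$ is bounded on $[0,T]$, and Lemmas \ref{lem:osl} and \ref{lem:ell} yield
\[
\|z_t\|\le C\eta_K+C_K\eps+\int_0^t(6\tilde\ell+2\gamma)\|z_s\|\,ds .
\]
Since $\int_0^T\tilde\ell\,ds\le C$, Gronwall's lemma gives the result.
\end{proof}

\subsection{The renormalized process}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
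(a) Take $w=0$ and $B_t=\int_0^t(F^\infty-F^K)\,ds$. The total variations add up to at most $\tau_K(\mu_0)\le\eta_K$, by \eqref{eq:trunc} and \eqref{eq:flux}. Further, $\sum_{X\ne S}F^\infty[X,i]\le\sum_{k\ge i}(a_k+b_k)$, so the total mass $\sum_X\mu^X_t([i,\infty))$ of the four measures is nonincreasing in $t$. The function $(1+k)\mathbf 1_{k>K}$ is a nonnegative combination of indicators $\mathbf 1_{k\ge i}$. Hence $\tau_K(\mu_t)\le\tau_K(\mu_0)\le\eta_K$.

\medskip
(b) Indices never increase, so $\tau_K(\mun_t)\le\eta_K$. We process each departure one ball at a time, and put the departing node in its new compartment at the end. Removing a ball whose node is currently in $X$ with index $i$ lowers $\mun[X,i]$ by $1/n$, and changes no other coordinate. The arrival of a node in $X$ with index $j$ raises $\mun[X,0],\dots,\mun[X,j]$ by $1/n$.

\smallskip
\textit{Step 1: Large degrees.} Let $B$ record the changes due to the draws and the arrivals in departures of degree $k>K$. The removal of transmitting balls is not included in $B$. Such a departure adds at most $(1+k)/n$ to the total variation of $B$, and each node departs at most once. So the total variation is at most $\eta_K$.

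\smallskip
\textit{Step 2: The drift.} Fix $x\in E_K$ and let $Y=\mun[x]-B[x]$. Let $d_t$ be its drift, that is, the sum over all events of the rate times the mean jump of $Y$. We claim that, in the state $\rho=\mun_t$,
\begin{equation}\label{eq:error}
|d_t-F^K_t(\rho)[x]|\le C_K/n .
\end{equation}
For $x=(S,k)$ the difference is zero, so let $x=(X,i)$ with $X\ne S$. Recoveries give exactly the term of \eqref{eq:drift} containing $\gamma$. Infections occur at total rate $nrN^I$, so each ball of an infected node transmits at rate $r$. This gives exactly the term $-r\,i\rho^I(i)$ when $X=I$. Departures of degree $0$ also give their term exactly.

Now consider a departure of degree $1\le k\le K$, with $m=k-1$ or $m=k$ draws. Let $U=nN^S$ be the initial size of the urn. During the departure, the size of the urn and the number of blank balls change by at most $k$. The number of balls whose node is in $X$ with index $i$ changes by at most $ik$. By \eqref{eq:ratio}, whatever has been removed so far,
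\begin{itemize}
\item the next draw lowers $\mun[X,i]$ with probability within $C_K/U$ of $i\rho^X(i)/N^S$;
\item the next draw is blank with probability within $C_K/U$ of $p^S$.
\end{itemize}
Coupling the draws one by one with independent trials, we see that the law of the number of blank draws is within $C_K/U$ of $\Bin(m,p^S)$ in total variation. By symmetry, two given half-edges of the departing node form a loop with probability at most $1/(U-2)$ when $U>2$. So the node has a loop with probability at most $C_K/U$.

The mean change of $nY$ due to the draws and the arrival is therefore within $C_K/U$ of
\[
\mathbf 1_{\{\text{the node enters }X\}}\,\beta_{m,i}(p^S)-m\,\frac{i\rho^X(i)}{N^S}.
\]
Multiplying by $a_k$ or $b_k$ and summing gives the remaining terms of \eqref{eq:drift}. Since $a_k+b_k\le C_KN^S$ for $1\le k\le K$, the error is at most $C_KN^S/U=C_K/n$. This proves \eqref{eq:error}, with no lower bound on $N^S$.

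\smallskip
\textit{Step 3: The fluctuations.} Each node departs at most once and recovers at most once. So $Y$ makes at most $2n$ jumps, each of size at most $C_K/n$. By Doob's inequality, the martingale $M_t=Y_t-Y_0-\int_0^td_s\,ds$ satisfies
\[
\mathbb E\sup_{t\le T}M_t^2\le4\,\mathbb E\sum_{t\le T}(Y_t-Y_{t-})^2\le C_K/n .
\]
Now \eqref{eq:approx} holds for $\mun$ with
\[
w_t[x]=\mun_0[x]-\mu_0[x]+M_t+\int_0^t\big(d_s-F^K_s(\mun_s)[x]\big)ds .
\]
By (H1) and \eqref{eq:error}, $\sup_{t\le T}|w_t[x]|\to0$ in probability, uniformly in $\pi$. As $E_K$ is finite, (b) follows.
\end{proof}

\begin{remark}
The transition kernel in \cite[\S7.1]{FJP} leaves out the correction for loops. This keeps the chain in the set of states whenever the urn holds at least $2k$ blank balls. When it holds fewer, the new index may have to be lowered, but then the probability of drawing any blank ball is at most $C_K/U$. The proof above thus applies to that kernel too, whichever rule is used to lower the index.
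\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
\textit{Step 1: Existence.} By Proposition \ref{prop:approx}(b), for each $j\ge1$ there is a path $\rho^j$ that is a $(K,1/j)$-solution for all $K\le j$: take a suitable realization of $\mun$ with $n$ large. By Proposition \ref{prop:stab}, for all large $K$,
\[
\limsup_{j,j'\to\infty}\ \sup_{t\le T}\|\rho^j_t-\rho^{j'}_t\|\le C\eta_K .
\]
So $\rho^j$ converges uniformly to a bounded measurable path of states $\mu$, which has $N^S\ge1/C$ by Lemma \ref{lem:ell}. For $K<\infty$, the function $F^K_t(\cdot)[x]$ is continuous where $N^S>0$, and it is bounded on bounded sets uniformly in $t$. We may therefore pass to the limit in \eqref{eq:approx}. For $x\in E_K$, the difference
\[
\mu_t[x]-\mu_0[x]-\int_0^tF^K_s(\mu_s)[x]\,ds
\]
is zero if $x=(S,k)$, and at most $\eta_K$ in absolute value otherwise. The first case gives \eqref{eq:flux}. By \eqref{eq:trunc}, replacing $F^K$ with $F^\infty$ then changes the difference by at most $\eta_K$. Letting $K\to\infty$ proves \eqref{eq:ode}.

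\smallskip
\textit{Step 2: Uniqueness.} By Propositions \ref{prop:approx}(a) and \ref{prop:stab}, two solutions are within $C\eta_K$ of each other for all large $K$. Hence they coincide.

\smallskip
\textit{Step 3: Convergence.} Given $\delta>0$, choose $K$ large and then $\eps\in(0,\eps_K]$ so that $C\eta_K+C_K\eps\le\delta$. By Proposition \ref{prop:approx}, $\mu$ is a $(K,\eps)$-solution, and so is $\mun$ with probability tending to $1$, uniformly in $\pi$. On that event Proposition \ref{prop:stab} gives $\sup_{t\le T}\|\mun_t-\mu_t\|\le\delta$. By \eqref{eq:dom}, the four measures thus converge in probability in total variation, uniformly on $[0,T]$. This implies convergence in distribution in the Skorokhod space.
\end{proof}

\end{document}
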